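\documentclass[amsthm,twocolumn]{autart}

\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rlx}{\operatorname{relax}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Sharp Unions of Hybrid Cones: Worst-Case Optimal Binary Count, and Twenty Continuous Generators for Planar Piecewise Conic Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Set-based estimation and reachability analysis of switched and nonlinear systems call for unions of many sets, preferably in a \textit{sharp} form, whose relaxation is the convex hull. Silvestre recently gave a sharp union of two Hybrid Cones that costs one binary generator. Applied to $L$ operands with $m_1,\dots,m_L$ binary generators, it returns $\sum_i m_i+L-1$ binary generators, keeps all continuous generators of the operands, and needs a boundedness assumption.

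This paper gives a union with only $\lceil\log_2\sum_i2^{m_i}\rceil$ binary generators, which is sharp whenever the operands are. The total numbers of generators and of equality constraints are unchanged, so the binary generators that are saved become continuous. The boundedness assumption can be dropped at the cost of one more continuous generator. We prove that the binary count and the total count are both exactly optimal in the worst case, already for bounded full-dimensional operands in $\R^5$ and whatever the number of constraints. In the plane, the growth in continuous generators can be avoided for compact convex operands bounded by segments and conic arcs, such as polygons, ellipses and their intersections. Any union of $L$ such sets has a sharp representation with $20$ continuous generators, $\lceil\log_2L\rceil$ binary generators, no equality constraints and six second-order cones. Its remaining constraints are linear inequalities, whose number is linear in the number of boundary pieces of the operands and of their convex hull.
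\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Guaranteed estimation and reachability analysis propagate sets of states, and their cost is governed by the data structure that stores those sets. Generator representations are a common choice because the basic operations have closed forms. Constrained zonotopes \cite{scott} describe polytopes in this way, and Constrained Convex Generators \cite{ccg} add curved sets such as ellipsoids. Hybrid Zonotopes \cite{bird} add binary generators, and with them the ability to store finite unions.

Queries on such a union are mixed-integer programs. Their difficulty depends on the number of binary generators, which bounds the depth of branching, and on the quality of the relaxation. The best possible relaxation is the convex hull, in which case the representation is called sharp \cite{jeroslowlowe}. The union of Hybrid Zonotopes in \cite{birdjain} does not preserve sharpness. The sharp union in \cite{glunt} adds one binary generator per operand, together with slack generators and equalities, and \cite{robbins} economizes on it for zonotopes that have generators in common. The closest work to ours is that of Silvestre \cite{silvestre}, who introduced Hybrid Cones and used the perspective scaling of Balas \cite{balas} to obtain a sharp union of two of them with one new binary generator and no new continuous generators or equalities. It is also shown there that a nonconvex union needs at least one binary generator.

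This settles the binary count for two convex operands, but applications involve many operands, which often have binary generators of their own. Both generator counts in \cite{silvestre} then grow linearly with the number of operands. In integer programming, logarithmically many binary variables are known to suffice for selecting among convex alternatives \cite{ibaraki,van}, and copies of the continuous variables can be avoided for families with special structure \cite{vielma}. In the other direction, Conforti, Di Summa and Faenza \cite{cdf} show that the convex hull of two polytopes in $\R^n$ can require $\Omega(n)$ additional variables if only polynomially many inequalities are allowed. These results do not determine how many generators a sharp union of Hybrid Cones needs.

This paper answers that question in the worst case. Theorem~\ref{thm:union} lowers the number of binary generators from $\sum_im_i+L-1$ to $\lceil\log_2\sum_i2^{m_i}\rceil$, where $m_i$ is the number in operand $i$, while the total numbers of generators and equalities stay as in \cite{silvestre}. For two operands, $m_1+m_2+1$ becomes $\max(m_1,m_2)+1$. With one more continuous generator, the boundedness assumption of \cite{silvestre} is no longer needed. Theorem~\ref{thm:optimal} exhibits operands in $\R^5$ for which no sharp representation has fewer binary generators or fewer generators in total, however many constraints it uses.

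Our main construction shows that the plane behaves differently. For compact convex operands bounded by segments and conic arcs, Theorem~\ref{thm:plane} gives a sharp union with $20$ continuous generators and six second-order cones, independently of the number of operands. The individual shapes are carried by linear inequalities alone. Perspective scaling, in contrast, spends one cone and three variables on each ellipse. Scheiderer \cite{scheiderer} proved that every closed convex semialgebraic set in the plane has a second-order cone representation. We show that, for a compact convex set with piecewise conic boundary, three cones of dimension three are always enough.

The remainder of the paper states the problem and the notation, presents the general union, and then the planar one. The lower bounds come last.

\section{Problem Formulation}
\label{sec:problem}

We are given sets $\mathcal X_1,\dots,\mathcal X_L\subset\R^n$, with $L\ge2$, and look for a single representation $\mathcal{HC}$ such that
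\begin{equation}
\mathcal{HC}=\bigcup_{i=1}^L\mathcal X_i,\qquad
\rlx(\mathcal{HC})=\conv\Bigl(\bigcup_{i=1}^L\mathcal X_i\Bigr).
\label{eq:goal}
\end{equation}
We call such a representation a \emph{sharp union} of the $\mathcal X_i$.

Large values of $L$ are typical. After $k$ steps of a switched linear system with $N_q$ modes, there is one operand for each of the $N_q^k$ mode sequences. For a nonlinear map, the operands are the convex leaves that cover its graph, and they are planar when the map is a scalar function of one variable. Planar unions also describe obstacles and position estimates. The problem is to achieve \eqref{eq:goal} with as few binary and continuous generators as possible.

\section{Hybrid Cones}
\label{sec:prelim}

This section recalls the representation and the result that we improve.

\begin{defn}[Hybrid Cone \cite{silvestre}]
\label{def:hc}
A Hybrid Cone is a set
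\begin{equation}
\begin{aligned}
\mathcal X=\bigl\{G\xi+c:\ &A\xi=b,\quad E\xi\in\{-1,1\}^{n_b},\\
&\|S_k\xi\|_{p_k}+h_k^\top\xi\le d_k,\ k\in\mathcal I\bigr\},
\end{aligned}
\label{eq:hc}
\end{equation}
where $\xi\in\R^{n_g}$, $\mathcal I$ is finite and $p_k\in[1,\infty]$. The matrix $E$ selects the $n_b$ binary generators. The other $n_{gc}=n_g-n_b$ entries of $\xi$ form the vector $\xi^{\mathrm c}$ of continuous generators, and each $S_k$ selects some of them.
\end{defn}

We write $n_c$ for the number of rows of $A$ and $N_g=|\mathcal I|$ for the number of cone constraints. A cone constraint in which $S_k$ selects nothing is a linear inequality. The superscript $\mathrm c$ restricts $A$ and $h_k$ to the continuous generators.

For $F\subseteq[-1,1]^{n_b}$, let $\mathcal X[F]$ be the set \eqref{eq:hc} with the binary condition replaced by $E\xi\in F$. The relaxation is $\rlx(\mathcal X)=\mathcal X\bigl[[-1,1]^{n_b}\bigr]$, and $\mathcal X$ is \emph{sharp} if $\rlx(\mathcal X)=\conv(\mathcal X)$. If $F$ is a face of the cube, then $\mathcal X[F]$ is the relaxation that remains after some binary generators have been fixed by branching.

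\begin{assum}
\label{ass:bounded}
The system $A^{\mathrm c}\xi^{\mathrm c}=0$, $\|S_k\xi^{\mathrm c}\|_{p_k}+(h_k^{\mathrm c})^\top\xi^{\mathrm c}\le0$ for $k\in\mathcal I$, has no nonzero solution.
\end{assum}

A nonzero solution would be a recession direction of the set of generator vectors feasible for the relaxation. The assumption therefore holds when that set is nonempty and bounded.

From now on, the data of operand $\mathcal X_i$ carry a subscript $i$, its counts carry a superscript $i$, and $m_i:=n_b^i$. For sharp operands satisfying Assumption~\ref{ass:bounded}, $L-1$ applications of the union theorem in \cite{silvestre} give a sharp union with
\begin{equation}
\begin{gathered}
n_b=\sum_im_i+L-1,\\
n_g=\sum_in_g^i+L-1,\qquad n_c=\sum_in_c^i.
\end{gathered}
\label{eq:baseline}
\end{equation}

\section{Sharp Union with Shared Binary Generators}
\label{sec:union}

Only one operand is active at a time, so all operands can use the same binary generators. Let
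\begin{equation}
m:=\Bigl\lceil\log_2\sum_{i=1}^L2^{m_i}\Bigr\rceil .
\label{eq:m}
\end{equation}
We label the operands with a prefix code, following Kraft \cite{kraft}. Order them so that $m_1\ge\dots\ge m_L$, and give each in turn the next $2^{m_i}$ integers of $\{0,\dots,2^m-1\}$. Block $i$ starts at a multiple of $2^{m_i}$, so its members share their first $m-m_i$ binary digits. Writing these digits as $u_i\in\{-1,1\}^{m-m_i}$, we obtain pairwise disjoint faces
\begin{equation}
W_i:=\{u_i\}\times[-1,1]^{m_i}
\end{equation}
of the cube $[-1,1]^m$.

Let $\mathcal U$ be the set of indices of the operands that violate Assumption~\ref{ass:bounded}. Consider variables $\xi_i\in\R^{n_g^i}$, $\lambda_i\in\R$, $\sigma\in\R^m$ and, only if $\mathcal U\ne\emptyset$, a scalar $\rho$. With $q_i:=E_i\xi_i$, impose
\begin{align}
&A_i\xi_i=\lambda_ib_i,\label{eq:s1}\\
&\|S_{ik}\xi_i\|_{p_{ik}}+h_{ik}^\top\xi_i\le\lambda_id_{ik},\quad k\in\mathcal I_i,\label{eq:s2}\\
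&\|q_i\|_\infty\le\lambda_i\label{eq:s3}
\end{align}
for every $i$, where \eqref{eq:s3} reads $\lambda_i\ge0$ if $m_i=0$, together with
\begin{align}
&\|(\xi_i^{\mathrm c},\rho)\|_2\le\rho+\lambda_i,\quad i\in\mathcal U,\label{eq:s4}\\
&\sum_i\lambda_i=1,\qquad\sum_i(\lambda_iu_i,\,q_i)=\sigma.\label{eq:s5}
\end{align}
The output is $x=\sum_i(G_i\xi_i+\lambda_ic_i)$.

Here \eqref{eq:s1}--\eqref{eq:s3} are the perspective scaling \cite{balas,silvestre}. For binary-free operands, \eqref{eq:s5} is the logarithmic encoding of \cite{ibaraki,van}. The device \eqref{eq:s4}, which switches off an unbounded operand, is due to Netzer and Sinn \cite{netzersinn} for convex hulls and to Lubin, Vielma and Zadik \cite{lvz} for unions. What this section adds is the reuse of the operands' own binary generators, and an elimination step after which the encoding costs no additional generator or equality.

\begin{prop}[Relaxation on every face]
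\label{prop:faces}
Let $F$ be a face of $[-1,1]^m$ and $F_i:=\{r:(u_i,r)\in F\}$. The outputs of the solutions of \eqref{eq:s1}--\eqref{eq:s5} with $\sigma\in F$ form the set $\conv\bigl(\bigcup_i\mathcal X_i[F_i]\bigr)$.
\end{prop}

\begin{pf}
\emph{Outputs lie in the hull:} Take a solution with $\sigma\in F$. By \eqref{eq:s3}, all $\lambda_i\ge0$. If $\lambda_i=0$, then $q_i=0$ and also $\xi_i^{\mathrm c}=0$. The latter follows from \eqref{eq:s4} when $i\in\mathcal U$, and from \eqref{eq:s1}, \eqref{eq:s2} and Assumption~\ref{ass:bounded} otherwise. If $\lambda_i>0$, then $\tilde\xi_i:=\xi_i/\lambda_i$ satisfies the equalities and cone constraints of $\mathcal X_i$, and $r_i:=E_i\tilde\xi_i\in[-1,1]^{m_i}$. Summing over the indices with $\lambda_i>0$,
\[
\sigma=\sum_i\lambda_i(u_i,r_i),\qquad x=\sum_i\lambda_i(G_i\tilde\xi_i+c_i).
\]
Since $F$ is a face, it contains each of these points $(u_i,r_i)$. Hence $G_i\tilde\xi_i+c_i\in\mathcal X_i[F_i]$.

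\emph{Points of the hull are outputs:} Each $\mathcal X_i[F_i]$ is convex, so a point of the hull is a convex combination, with weights $\lambda_i$, of at most one point $G_i\tilde\xi_i+c_i$ from each of them. Put $\xi_i=\lambda_i\tilde\xi_i$ if $\lambda_i>0$ and $\xi_i=0$ otherwise. Then \eqref{eq:s1}--\eqref{eq:s3} hold, and \eqref{eq:s5} defines a point $\sigma\in F$. For $\rho\ge0$, \eqref{eq:s4} is equivalent to $\|\xi_i^{\mathrm c}\|_2^2\le\lambda_i(2\rho+\lambda_i)$, which holds for all $i$ once $\rho$ is large. \qed
\end{pf}

\begin{thm}[Sharp union, general case]
\label{thm:union}
Let $\mathcal X_1,\dots,\mathcal X_L\subset\R^n$ be arbitrary Hybrid Cones. Let $\varepsilon=0$ if all of them satisfy Assumption~\ref{ass:bounded}, and $\varepsilon=1$ otherwise. There is a Hybrid Cone $\mathcal{HC}=\bigcup_i\mathcal X_i$ with
\begin{equation}
\begin{aligned}
n_b&=m=\Bigl\lceil\log_2\sum_i2^{m_i}\Bigr\rceil,\\
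n_g&=\sum_in_g^i+L-1+\varepsilon,\qquad n_c=\sum_in_c^i,\\
N_g&\le\sum_iN_g^i+L+2m+|\mathcal U|,
\end{aligned}
\label{eq:counts}
\end{equation}
such that $\mathcal{HC}[F]=\conv\bigl(\bigcup_i\mathcal X_i[F_i]\bigr)$ for every face $F$ of $[-1,1]^m$. In particular, $\mathcal{HC}$ is sharp if the operands are sharp.
\end{thm}

\begin{pf}
The left-hand sides of \eqref{eq:s5} define a linear map from the scalars $\lambda_i$ and the entries of the $q_i$ to $\R^{m+1}$. Its range contains $(1,w)$ for every vertex $w$ of every $W_i$. By \eqref{eq:m}, there are more than $2^{m-1}$ such vertices. An affine hyperplane contains at most $2^{m-1}$ vertices of the cube, since it cannot contain both ends of an edge in a direction that is not parallel to it. The map is therefore onto.

We can thus solve \eqref{eq:s5} for $m+1$ of these variables, the \emph{pivots}, as affine functions of the others and of $\sigma$. At least one pivot is a $\lambda_i$, because the first equation involves no $q_i$. Substitute the pivots in the output and in \eqref{eq:s1}--\eqref{eq:s4}, and delete \eqref{eq:s5}. The norms in \eqref{eq:s2} and \eqref{eq:s4} contain no pivots, so these constraints keep the format of Definition~\ref{def:hc}. In \eqref{eq:s3}, keep the norm on the entries that are not pivots, and write two linear inequalities for each pivot entry. Declare $\sigma$ binary and all remaining variables continuous.

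The resulting Hybrid Cone has $\sum_in_g^i+L+m+\varepsilon-(m+1)$ generators, and its only equalities are \eqref{eq:s1}. The constraints \eqref{eq:s3} contribute at most $L+2m$ cone constraints, which proves \eqref{eq:counts}. Proposition~\ref{prop:faces} gives the formula for $\mathcal{HC}[F]$.

If $F$ is a vertex, at most one $F_i$ is nonempty, because the $W_i$ are disjoint. Then $\mathcal{HC}[F]$ is empty or equals the convex set $\mathcal X_i[F_i]$, with $F_i$ a vertex of $[-1,1]^{m_i}$. Every such vertex occurs for every $i$, so $\mathcal{HC}=\bigcup_i\mathcal X_i$. Taking for $F$ the whole cube gives $\rlx(\mathcal{HC})=\conv\bigl(\bigcup_i\rlx(\mathcal X_i)\bigr)$, and the last claim follows. \qed
\end{pf}

Under Assumption~\ref{ass:bounded}, the matrices $G$ and $A$ have the same dimensions as in \eqref{eq:baseline}, but fewer of their columns are binary. For the $N_q^k$ convex branches of a switched system, the binary count falls from $N_q^k-1$ to $\lceil k\log_2N_q\rceil$. The binary generators saved reappear as continuous ones, and Section~\ref{sec:optimal} shows that this cannot be avoided in general. It can be avoided when the operands have equality constraints that determine the weights $\lambda_i$.

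\begin{cor}
\label{cor:free}
Let the operands be binary-free, satisfy Assumption~\ref{ass:bounded}, and have $b_i\ne0$. They have a sharp union with $n_b=\lceil\log_2L\rceil$, $n_{gc}=\sum_in_{gc}^i$, $n_c\le\sum_in_c^i$ and $N_g=\sum_iN_g^i+L$.
\end{cor}

\begin{pf}
Keep \eqref{eq:s5}, and eliminate each $\lambda_i$ through a row of \eqref{eq:s1} in which $b_i$ is nonzero. Only the $\xi_i$ and $\sigma$ remain, and there are $\sum_in_c^i-L+m+1\le\sum_in_c^i$ equalities. Proposition~\ref{prop:faces} applies as before. \qed
\end{pf}

\section{Sharp Union in the Plane}
\label{sec:plane}

We now show that planar operands can share their continuous generators as well. The difficulty is to describe the convex hull, where no binary generator is available to say which operand the shared generators refer to.

\begin{defn}[Piecewise conic set]
A nonempty compact convex set $\mathcal P\subset\R^2$ is \emph{piecewise conic} if its boundary $\partial\mathcal P$ consists of finitely many segments and arcs of nondegenerate conics, which meet only at endpoints. Each arc has two distinct endpoints, and a single point counts as a segment. The number of pieces is denoted by $n_{\mathrm p}(\mathcal P)$.
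\end{defn}

Polygons, filled ellipses and their nonempty finite intersections are piecewise conic. So is the convex hull of finitely many piecewise conic sets. Indeed, its extreme points form a closed semialgebraic subset of finitely many arcs and points, hence a finite union of subarcs and points, and the rest of its boundary consists of segments between them.

Let $\Gamma\subset\partial\mathcal P$ be a conic arc. A \emph{frame} of $\Gamma$ is a pair $(\varphi,\psi)$ of affine functions, nonnegative on $\mathcal P$, whose zero sets are the tangents of the conic at the two endpoints of $\Gamma$, in either order. Each function can be scaled freely by a positive number. Given a frame, the conic has the classical equation
\begin{equation}
\chi^2=\varphi\psi,
\label{eq:conic}
\end{equation}
where the affine function $\chi$ vanishes on the chord of $\Gamma$. We choose its sign so that $\chi\ge0$ on $\Gamma$. By convexity, $\chi\le0$ on the rest of $\partial\mathcal P$.

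\begin{defn}[Compatible family]
A finite family of arcs $\Gamma_j\subset\partial\mathcal P$ with frames $(\varphi_j,\psi_j)$ is \emph{compatible} if, for all $i$ and $j$,
\begin{equation}
\varphi_j\le\varphi_i\quad\text{and}\quad\psi_j\le\psi_i\qquad\text{on }\Gamma_j.
\label{eq:compatible}
\end{equation}
\end{defn}

The two functions $\min_i\varphi_i$ and $\min_i\psi_i$ then act as a frame for all arcs of the family at once, and this will let the family use a single cone. Rescaling supporting functions so that one variable serves many parts of a boundary is an idea from the work of Shitov \cite{shitov} and of Kwan, Sauermann and Zhao \cite{ksz} on polyhedral lifts of polygons. To obtain compatible families of conic arcs, we use the following ordering property.

\begin{lem}[Four abscissae]
\label{lem:order}
Let a conic arc be the graph of a convex function $f$ on $[l,r]$ with finite end slopes. Let
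\begin{itemize}
\item $t_1$ satisfy $f'(t_1)=\tfrac12(f'(l)+f'(r))$;
\item $t_2$ be the abscissa at which the end tangents meet;
\item $t_3$ satisfy $f'(t_3)=(f(r)-f(l))/(r-l)$;
\item $t_4=\tfrac12(l+r)$.
\end{itemize}
Then $t_1\le t_2\le t_3\le t_4$ or $t_1\ge t_2\ge t_3\ge t_4$.
\end{lem}

\begin{pf}
The claim is unaffected by an increasing affine change of the abscissa, by adding an affine function to $f$, and by positive scaling of $f$. We may thus take $[l,r]=[0,1]$, $f(0)=f'(0)=0$ and $f'(1)=1$. With $\tau:=t_2\in(0,1)$, the chord and the end tangents form the triangle with vertices $(0,0)$, $(\tau,0)$ and $(1,1-\tau)$. By \eqref{eq:conic}, the points of the arc have barycentric coordinates proportional to $(1,2\omega\theta,\theta^2)$ for some fixed $\omega>0$ and $\theta\in[0,\infty]$. That is,
\[
t=\frac{2\omega\tau\theta+\theta^2}{1+2\omega\theta+\theta^2},\qquad
f(t)=\frac{(1-\tau)\theta^2}{1+2\omega\theta+\theta^2}.
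\]
Differentiation gives
\begin{equation}
\frac{f'(t)}{1-f'(t)}=\frac{(1-\tau)\,\theta\,(1+\omega\theta)}{\tau\,(\omega+\theta)}.
\label{eq:slope}
\end{equation}
At $\theta=1$ the slope is $1-\tau$, which is the slope of the chord. Hence $t_3=(\tfrac12+\omega\tau)/(1+\omega)$ lies between $t_2=\tau$ and $t_4=\tfrac12$.

The abscissa $\tau$ is reached at $\theta^2=\tau/(1-\tau)$, where \eqref{eq:slope} equals $(1+\omega\theta)/(\theta^2+\omega\theta)$. If $\tau\le\tfrac12$, then $\theta\le1$, so $f'(t_2)\ge\tfrac12$ and $t_1\le t_2$. If $\tau\ge\tfrac12$, these inequalities are reversed. \qed
\end{pf}

\begin{lem}[Three families]
\label{lem:families}
The arcs of a piecewise conic set can be cut into at most three subarcs each, in such a way that the subarcs, suitably framed, form at most three compatible families.
\end{lem}

\begin{pf}
\emph{Normalization:} Suppose that $\mathcal P$ has an arc $\Gamma_0$, and let this arc form the first family by itself. Choose $o\notin\mathcal P$ so close to an interior point of $\Gamma_0$ that the part of $\partial\mathcal P$ visible from $o$, including its two ends, lies in the interior of $\Gamma_0$. Take affine coordinates with origin $o$ and with $x_2>0$ on $\mathcal P$. The projective map
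\[
(x_1,x_2)\mapsto(t,y)=(x_1/x_2,\,1/x_2)
\]
sends $\mathcal P$ to a piecewise conic set and the visible part to its upper boundary. A function $g$ is affine in $(x_1,x_2)$ exactly when $g/x_2$ is affine in $(t,y)$. Frames correspond under this division, which preserves \eqref{eq:compatible}. We may therefore assume that all remaining arcs lie on the lower boundary of $\mathcal P$. This is the graph of a convex function $f$, and the arcs lie over compact intervals in the interior of its domain, so their slopes are finite.

Consider an arc over $[l,r]$, and take one-sided derivatives from within the arc at $l$ and $r$. For $s\in[l,r]$, the affine function
\[
D_s(t,y):=y-f(s)-f'(s)(t-s)
\]
vanishes on the tangent at $s$ and is nonnegative on $\mathcal P$. We abbreviate $D_s(t):=D_s(t,f(t))$. This is a nonnegative convex function on the whole domain of $f$, and it vanishes at $s$.

Let $t_1,\dots,t_4$ be as in Lemma~\ref{lem:order}, and cut the arc at $s^-:=\min(t_1,t_3)$ and $s^+:=\max(t_1,t_3)$. Both lie in $(l,r)$, and the lemma gives $s^-\le t_2\le s^+$.

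\emph{Outer subarcs:} The second family consists of the subarcs over $[l,s^-]$ and $[s^+,r]$ of all remaining arcs, with respective frames
\[
\Bigl(D_l,\ \psi^-:=\frac{D_{s^-}}{D_{s^-}(l)}\Bigr),\qquad
\Bigl(D_r,\ \psi^+:=\frac{D_{s^+}}{D_{s^+}(r)}\Bigr).
\]
By symmetry, it is enough to check \eqref{eq:compatible} for $t\in[l,s^-]$.

For the first functions, $t\le t_2$ gives $D_l(t)\le D_r(t)$. Over $[l,r]$, a tangent of an arc to the left lies below the tangent at $l$, and a tangent of an arc to the right lies below the tangent at $r$. Hence $D_l(t)$ is the smallest of all the first functions.

For the second functions, note that
\begin{equation}
D_s(r)-D_s(l)=(r-l)\bigl(f'(t_3)-f'(s)\bigr).
\label{eq:ends}
\end{equation}
Since $s^-\le t_3\le s^+$, both $\psi^-$ and $\psi^+$ are at least $1$ at $l$ and at $r$. By convexity, they are at least $1$ outside $(l,r)$. Applying this to the other arcs shows that their second functions are at least $1$ at $t$, whereas $\psi^-(t)\le1$.

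It remains to compare $\psi^-(t)$ with $\psi^+(t)$. The difference $g:=D_{s^+}-D_{s^-}$ is affine and nonincreasing in $t$, with $g(s^-)\ge0$. Write $t=\kappa l+(1-\kappa)s^-$ with $\kappa\in[0,1]$. Convexity gives $\psi^-(t)\le\kappa$, so $g(t)\ge\kappa g(l)\ge\psi^-(t)g(l)$. Therefore
\begin{align*}
D_{s^+}(t)&=\psi^-(t)D_{s^-}(l)+g(t)\\
&\ge\psi^-(t)D_{s^+}(l)\ge\psi^-(t)D_{s^+}(r),
\end{align*}
where the last step uses \eqref{eq:ends}. This is $\psi^+(t)\ge\psi^-(t)$.

\emph{Middle subarcs:} The third family consists of the subarcs over $[s^-,s^+]$ that are not single points, with frames
\[
\varphi:=\frac{2D_{t_1}}{f'(r)-f'(l)},\qquad\psi:=\frac{D_{t_3}}{D_{t_3}(l)}.
\]
By \eqref{eq:ends}, $\psi(l)=\psi(r)=1$. Thus $\psi\le1$ on $[l,r]$ and $\psi\ge1$ outside $(l,r)$, which proves \eqref{eq:compatible} for the second functions.

The convex function $\varphi(t)$ is nonnegative, vanishes at $t_1$, and has slopes $-1$ at $l$ and $1$ at $r$. Hence $\varphi(t)\le|t-t_1|$ on $[l,r]$, and $\varphi(t)\ge\operatorname{dist}(t,[l,r])$ on the whole domain. By Lemma~\ref{lem:order}, any $t\in[s^-,s^+]$ lies between $t_1$ and the midpoint $t_4$. If $\tilde\varphi$ belongs to another arc, lying over $[\tilde l,\tilde r]$, then
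\begin{align*}
\varphi(t)\le|t-t_1|&\le\min(t-l,\,r-t)\\
&\le\operatorname{dist}(t,[\tilde l,\tilde r])\le\tilde\varphi(t).
\end{align*}
The third family is thus compatible as well. \qed
\end{pf}

Each family is now given one copy of the cone
\begin{equation}
\mathcal L:=\{\eta\in\R^3:\ \eta_1\ge0,\ \eta_2\ge0,\ \eta_3^2\le\eta_1\eta_2\}.
\end{equation}
Membership in $\mathcal L$ is equivalent to $\|(2\eta_3,\eta_1-\eta_2)\|_2\le\eta_1+\eta_2$. With $2\eta_3$, $\eta_1-\eta_2$ and $\eta_1+\eta_2$ as generators, this is one cone constraint in the sense of Definition~\ref{def:hc}.

\begin{prop}[Three cones suffice]
\label{prop:lift}
For every piecewise conic set $\mathcal P$ there is a polyhedron $\mathcal Q\subset\R^2\times\R^9$, defined by at most $9n_{\mathrm p}(\mathcal P)$ inequalities, such that $\mathcal Q\cap(\R^2\times\mathcal L^3)$ is bounded and projects onto $\mathcal P$.
\end{prop}

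\begin{pf}
Associate a vector $\eta\in\mathcal L$ with each of the three families of Lemma~\ref{lem:families}. If a family is empty, force its vector to zero by $\eta_1+\eta_2\le0$. If $\mathcal P$ is a point or a segment, four further inequalities describe it, so assume that $\mathcal P$ has interior points. For each boundary segment, impose its supporting inequality on $x$. For each subarc $\Gamma_j$, impose
\begin{equation}
\eta_1\le\varphi_j(x),\qquad\eta_2\le\psi_j(x),\qquad\chi_j(x)\le\eta_3
\label{eq:three}
\end{equation}
on the vector of its family. Every arc costs at most nine inequalities and $\Gamma_0$ costs three, so the total is at most $9n_{\mathrm p}(\mathcal P)$.

Let $x$ be feasible. By \eqref{eq:three}, $\varphi_j(x)\ge0$, $\psi_j(x)\ge0$ and $\chi_j(x)\le\sqrt{\varphi_j(x)\psi_j(x)}$. Consequently,
\begin{equation}
\alpha^2\varphi_j(x)-2\alpha\beta\chi_j(x)+\beta^2\psi_j(x)\ge0
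\label{eq:tangents}
\end{equation}
for all $\alpha,\beta\ge0$. On $\Gamma_j$, this affine function equals $(\alpha\sqrt{\varphi_j}-\beta\sqrt{\psi_j})^2$. For an interior point $z$ of $\Gamma_j$, the choice $\alpha^2=\psi_j(z)$, $\beta^2=\varphi_j(z)$ thus makes \eqref{eq:tangents} the supporting inequality at $z$. So $x$ satisfies the supporting inequalities at the interior points of all segments and subarcs. These inequalities define $\mathcal P$, hence $x\in\mathcal P$. The vectors $\eta$ are then bounded by \eqref{eq:three} and the definition of $\mathcal L$.

Conversely, let $x\in\partial\mathcal P$. For each nonempty family, put
\[
\eta_1=\min_i\varphi_i(x),\quad\eta_2=\min_i\psi_i(x),\quad\eta_3=\sqrt{\eta_1\eta_2},
\]
with the minima taken over that family. Then $\eta\in\mathcal L$, and the first two inequalities in \eqref{eq:three} hold. If $x\notin\Gamma_j$, then $\chi_j(x)\le0\le\eta_3$. If $x\in\Gamma_j$, compatibility gives $\eta_1=\varphi_j(x)$ and $\eta_2=\psi_j(x)$, so $\eta_3=\chi_j(x)$ by \eqref{eq:conic}. The projection is convex and contains $\partial\mathcal P$, so it contains $\mathcal P$. \qed
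\end{pf}

\begin{thm}[Sharp union, planar case]
\label{thm:plane}
Let $\mathcal X_1,\dots,\mathcal X_L\subset\R^2$ be piecewise conic sets, and let $\mathcal X_0$ be the convex hull of their union. They have a sharp union with
\begin{equation}
n_{gc}=20,\qquad n_b=\lceil\log_2L\rceil,\qquad n_c=0.
\end{equation}
Its cone constraints are six second-order cones of dimension three and at most $L+9\sum_{i=0}^Ln_{\mathrm p}(\mathcal X_i)$ linear inequalities.
\end{thm}

\begin{pf}
Let $\mathcal Q_0,\dots,\mathcal Q_L$ be the polyhedra of Proposition~\ref{prop:lift} for $\mathcal X_0,\dots,\mathcal X_L$, and let $m=\lceil\log_2L\rceil$. The continuous generators are the output $x\in\R^2$ and the coordinates of two vectors $\eta,\eta'\in\mathcal L^3$. The binary generators are $\sigma\in\{-1,1\}^m$.

For $u\in\{-1,1\}^m$, the affine function $\Delta_u(\sigma):=\tfrac12(m-u^\top\sigma)$ counts the entries in which $\sigma$ and $u$ differ. Choose distinct words $u_1,\dots,u_L$, and impose $\Delta_u(\sigma)\ge1$ for each of the fewer than $L$ unused words. Impose $(x,\eta)\in\mathcal Q_0$. Finally, for each $i\ge1$ and each inequality $g\le0$ defining $\mathcal Q_i$, impose the big-$M$ constraint
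\[
g(x,\eta')\le M\Delta_{u_i}(\sigma).
\]
Here $M\ge0$ bounds all these functions $g$ on all the bounded sets $\mathcal Q_j\cap(\R^2\times\mathcal L^3)$.

In a feasible point, $\sigma=u_i$ for some $i$, so $(x,\eta')\in\mathcal Q_i$ and $x\in\mathcal X_i$. Conversely, a point $x\in\mathcal X_i\subseteq\mathcal X_0$ has lifts $(x,\eta)\in\mathcal Q_0$ and $(x,\eta')\in\mathcal Q_i$ with $\eta,\eta'\in\mathcal L^3$. By the choice of $M$, they are feasible with $\sigma=u_i$. The represented set is therefore $\bigcup_{i\ge1}\mathcal X_i$.

The relaxation is convex and contains this union, so it contains $\mathcal X_0$. It is contained in $\mathcal X_0$ because the constraints on $(x,\eta)$ do not involve $\sigma$. \qed
\end{pf}

Table~\ref{tab:sizes} compares the three unions for ellipses. With $L=1024$, the counts \eqref{eq:baseline} give $2048$ continuous and $1023$ binary generators, against $20$ and $10$ in Theorem~\ref{thm:plane}.

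\begin{table}
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|cccc}
\hline
 & $n_{gc}$ & $n_b$ & $n_c$ & $\ell_2$ cones\\
\hline
Union of \cite{silvestre} & $2L$ & $L-1$ & $0$ & $L$\\
Theorem~\ref{thm:union} & $3L-1-m$ & $m$ & $0$ & $L$\\
Theorem~\ref{thm:plane} & $20$ & $m$ & $0$ & $6$\\
\hline
\end{tabular}
\caption{Size of a sharp union of $L$ ellipses in the plane, with $m=\lceil\log_2L\rceil$. Linear inequalities are not listed.}
\label{tab:sizes}
\end{table}

\begin{rem}[Number of linear inequalities]
Let $P=\sum_{i\ge1}n_{\mathrm p}(\mathcal X_i)$. The support function of $\mathcal X_0$ is the upper envelope of $O(P)$ partial functions, each given by a point or a conic. Any two of them cross a bounded number of times, since distinct conics have at most four common tangents. By the bounds on Davenport--Schinzel sequences \cite{sharir}, such an envelope has $O(P\log P)$ pieces. Theorem~\ref{thm:plane} thus uses $O(P\log P)$ linear inequalities, and $O(L\log L)$ for ellipses. Unlike Theorem~\ref{thm:union}, it needs the boundaries explicitly, and it makes no claim about the relaxations obtained after branching.
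\end{rem}

\section{Minimal Overhead}
\label{sec:optimal}

We now show that no analogue of Theorem~\ref{thm:plane} holds in dimension five, where Theorem~\ref{thm:union} is exactly optimal in the worst case. Define
\begin{equation}
\begin{aligned}
\pi(i,z)&:=(i,\,i^2,\,z,\,iz,\,z^2)\in\R^5,\\
\mathcal S_i&:=\conv\{\pi(i,z):0\le z\le1\}.
\end{aligned}
\end{equation}
The set $\mathcal S_i$ consists of the points $(i,i^2,z,iz,y)$ with $z^2\le y\le z$. In terms of $\xi=(2z,y-1)$, the first inequality is $\|\xi\|_2\le\xi_2+2$. Hence $\mathcal S_i$ is a Hybrid Cone with two bounded continuous generators and no equalities.

The next proof follows the method of Fawzi \cite{fawzi}, Averkov \cite{averkov} and Saunderson \cite{saunderson}, who classify points by the faces of the cones that their lifts occupy in order to rule out conic representations. We combine it with a density argument on a grid to obtain an exact count of variables.

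\begin{prop}
\label{prop:lower}
Every Hybrid Cone whose relaxation is $\conv(\mathcal S_1\cup\dots\cup\mathcal S_K)$ has $n_g\ge3K-1$.
\end{prop}

\begin{pf}
Write the equalities, the relaxed binary constraints, and the cone constraints with $p_k\in\{1,\infty\}$ as finitely many linear inequalities. With $\zeta=(\xi,1)\in\R^{n_g+1}$, the relaxation is then given by conditions $M_k\zeta\in\mathcal K_k$, $k=1,\dots,R$. Each $M_k$ is linear, and each $\mathcal K_k$ is a half-line or the cone of a strictly convex norm. The nonempty faces of $\mathcal K_k$ are thus $\{0\}$, its extreme rays, and $\mathcal K_k$ itself. For every $i$ and $z\in[0,1]$, fix a feasible $\zeta_i(z)$ with output $\pi(i,z)$.

\emph{Faces determine points:} Let $N$ be a large integer and $N':=(K+1)N$. For $v\in\{1,\dots,N\}^2$, put
\[
z_i(v):=\frac{v_1+iv_2}{N'},\qquad\bar\zeta(v):=\frac1K\sum_{i=1}^K\zeta_i(z_i(v)).
\]
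Let $F_k(v)$ be the smallest face of $\mathcal K_k$ containing $M_k\bar\zeta(v)$. It contains every $M_k\zeta_i(z_i(v))$. We claim that
\begin{equation}
M_k\zeta_i(z)\in F_k(v)\text{ for all }k\ \Longrightarrow\ z=z_i(v).
\label{eq:identify}
\end{equation}
Expanding the square shows that there is an affine function $\phi$ on $\R^5$ with $\phi(\pi(j,w))=(w-z_j(v))^2$ for all $j$ and $w$. It is nonnegative on the relaxation and zero at the output of $\bar\zeta(v)$. Since $M_k\bar\zeta(v)$ lies in the relative interior of $F_k(v)$, the hypothesis makes $(1+\epsilon)\bar\zeta(v)-\epsilon\zeta_i(z)$ feasible for small $\epsilon>0$. At its output, $\phi$ equals $-\epsilon(z-z_i(v))^2$, which proves \eqref{eq:identify}.

\emph{Classification:} The \emph{type} of $v$ records, for every $k$, whether $F_k(v)=\mathcal K_k$, and also the set
\[
I_k:=\{i:M_k\zeta_i(z_i(v))\ne0\}.
\]
There are at most $2^{R(K+1)}$ types. Choose a set $V$ of grid points of a single type with $|V|\ge\delta N^2$, where $\delta=2^{-R(K+1)}$. If $F_k(v)=\mathcal K_k$ or $I_k=\emptyset$, then $F_k$ is constant on $V$. For every other $k$, the face $F_k(v)$ is the extreme ray through $M_k\zeta_i(z_i(v))$, for any $i\in I_k$. Call such a $k$ \emph{private to $i$} if $I_k=\{i\}$, and \emph{shared} if $|I_k|\ge2$.

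\emph{Shared cones can be made constant:} Let $k$ be shared, with distinct $i,j\in I_k$. On $V$, the ray $F_k(v)$ is a function of $z_i(v)$ alone, and also of $z_j(v)$ alone. If $V_1,V_2,\dots$ are its level sets, then the sets $z_i(V_h)$ are pairwise disjoint, and so are the sets $z_j(V_h)$. Each of $z_i,z_j$ takes at most $N'$ values, and together they determine $v$. By the Cauchy--Schwarz inequality,
\[
\sum_h\sqrt{|V_h|}\le\sum_h\sqrt{|z_i(V_h)|\,|z_j(V_h)|}\le N'.
\]
Hence $|V|\le N'\max_h\sqrt{|V_h|}$, and some level set has at least $\delta^2N^2/(K+1)^2$ points. Replace $V$ by it, update $\delta$, and repeat for each shared $k$. After at most $R$ steps, $F_k$ is constant on $V$ for every $k$ that is not private, and $|V|\ge\delta'N^2$ for some $\delta'>0$ depending only on $R$ and $K$. We take $N>2^R/\delta'$.

\emph{Private cones give independent vectors:} Fix $i$. Suppose that $v,v'\in V$ satisfy $F_k(v)=F_k(v')$ for all $k$ private to $i$. Then $M_k\zeta_i(z_i(v'))\in F_k(v)$ for every $k$: this vector is zero if $k$ is private to another index, and the two faces agree in all other cases. By \eqref{eq:identify}, $z_i(v')=z_i(v)$.

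Each value of $z_i$ is taken at no more than $N$ grid points, so $z_i$ takes more than $2^R$ values on $V$. The tuple of rays private to $i$ therefore takes more than $2^R$ values as well. Hence, for some $k(i)$ private to $i$, the map $F_{k(i)}$ takes three distinct values, at points $v^{i,1},v^{i,2},v^{i,3}\in V$. Three distinct extreme rays of a pointed cone are linearly independent, because a pointed cone in a plane has at most two.

Consider the $3K$ vectors $\zeta_i(z_i(v^{i,h}))$, with $i\le K$ and $h\le3$. The map $M_{k(i)}$ sends the three with index $i$ to independent vectors, and all others to zero. These $3K$ vectors are thus linearly independent in $\R^{n_g+1}$. \qed
\end{pf}

\begin{thm}[Exact optimality]
\label{thm:optimal}
For every $L\ge2$ and all integers $m_1,\dots,m_L\ge0$, there are sharp, bounded, full-dimensional Hybrid Cones $\mathcal X_1,\dots,\mathcal X_L\subset\R^5$, with $n_b^i=m_i$ and satisfying Assumption~\ref{ass:bounded}, such that every sharp union of them has
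\begin{equation}
n_b\ge\Bigl\lceil\log_2\sum_i2^{m_i}\Bigr\rceil,\qquad n_g\ge\sum_in_g^i+L-1.
\end{equation}
Theorem~\ref{thm:union} attains both bounds at once.
\end{thm}

\begin{pf}
Let $\Lambda=\sum_i2^{m_i}$ and
\[
\mathcal Z_h:=\conv(\mathcal S_{3h-2}\cup\mathcal S_{3h-1}\cup\mathcal S_{3h}),\quad h=1,\dots,\Lambda.
\]
These compact sets are pairwise disjoint, as their first coordinates show. They are full dimensional, because a quadratic polynomial in $(i,z)$ that vanishes on three parallel lines is zero. Relaxing the union of Theorem~\ref{thm:union} represents $\mathcal Z_h$ as a binary-free Hybrid Cone with $3\cdot2+2=8$ generators.

Split the $\mathcal Z_h$ into groups of sizes $2^{m_1},\dots,2^{m_L}$. Let $\mathcal X_i$ be the union of group $i$ given by Theorem~\ref{thm:union}, or its only member if $m_i=0$. Then $\mathcal X_i$ is sharp, with $n_b^i=m_i$ and $n_g^i=9\cdot2^{m_i}-1$. By the proof of Proposition~\ref{prop:faces}, the feasible generator vectors stay bounded in each of these steps, so Assumption~\ref{ass:bounded} holds throughout.

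The relaxation of a sharp union of the $\mathcal X_i$ is the convex hull of $\mathcal S_1,\dots,\mathcal S_{3\Lambda}$. Proposition~\ref{prop:lower} gives
\[
n_g\ge9\Lambda-1=\sum_in_g^i+L-1.
\]
The bound on $n_b$ is the usual counting argument (see, e.g., \cite{lvz}). Each binary assignment yields a convex set, which lies within one of the $\Lambda$ connected components $\mathcal Z_h$. Hence $2^{n_b}\ge\Lambda$. \qed
\end{pf}

For these operands, a sharp union that adds no continuous generator must have at least $\sum_im_i+L-1$ binary generators. The counts \eqref{eq:baseline} are thus optimal under that restriction, for every $L$, and each binary generator saved must be paid for with a continuous one.

\begin{rem}[Unbounded operands]
The term $\varepsilon$ in Theorem~\ref{thm:union} is also necessary in general. In $\R^L$, let $\mathcal X_1$ be the first coordinate axis, with one generator, and let $\mathcal X_i=\{e_i\}$ for $i\ge2$, with none. Their convex hull is full dimensional but not closed, since it misses the limit point $e_1+e_2$. A sharp union with at most $L$ generators would have an invertible $G$, and hence a closed relaxation. So $n_g\ge L+1=\sum_in_g^i+L$.
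\end{rem}

\section{Conclusion}
\label{sec:conclusion}

A sharp union of sharp Hybrid Cones needs only $\lceil\log_2\sum_i2^{m_i}\rceil$ binary generators. This is possible with the total numbers of generators and equalities of repeated pairwise unions, and with one more continuous generator if the boundedness assumption is dropped. Neither generator count can be lowered in the worst case. For planar piecewise conic operands, the numbers of continuous generators and of nonlinear constraints do not have to grow with the number of operands at all.

Three questions remain open: i) whether the number of continuous generators can be bounded independently of $L$ for other planar operands of bounded size, such as Minkowski sums of two ellipses; ii) what happens in dimensions three and four; and iii) how the smaller representations affect solver times, which we have not measured.

\end{document}
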